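# How many skills fit in a neuron? The parameter scaling law of two-layer networks in the multitask sparse parity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Skill-based models of neural scaling assume that each skill occupies a fixed number of hidden neurons. In this paper, we ask how many skills a two-layer network can actually hold in the multitask sparse parity problem, where skills may share input bits. We prove that $N$ neurons with polynomially bounded weights hold at most $Ne^{O(\sqrt{m\log N})}$ parities of order $m\le\log N$, for any overlaps and any Lipschitz activation. Skill frequencies proportional to $k^{-(\alpha+1)}$ therefore give an optimal loss of $N^{-\alpha+o(1)}$ whenever $m=o(\log N)$, and this condition on $m$ is sharp. The fixed-cost assumption itself is false: we construct ReLU networks that compute $\Omega(N\log^{m-1}N)$ skills exactly for fixed $m$, and $N^{3/2-o(1)}$ skills for logarithmic $m$. The upper bound comes from determining the largest approximate dimension of a single neuron in the space of sparse parities, which is $\exp\Theta(\sqrt{m\log(1/\epsilon)})$ at accuracy $\epsilon$.

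## 1 Introduction

The loss of a large neural network often falls as a power of its size [1]. One explanation is that the data call for many discrete skills with power-law frequencies, and that a larger network has room for more of them. Michaud et al. [2] proposed this picture together with a test case, the multitask sparse parity problem.

Nam et al. [3] turned the picture into a solvable multilinear model whose loss scales as $N^{-\alpha}$. To compare it with a two-layer multilayer perceptron (MLP) of width $N$, they give each skill $N_c$ private basis functions, and find that $N_c=4$ fits an experiment with five disjoint 3-bit parities. In both works, the number of skills is proportional to the size of the model by assumption.

An MLP need not respect this assumption. The control bits give every neuron a separate bias for every skill. On Boolean inputs, changing the bias of one neuron can produce exponentially many linearly independent functions, so an exact rank argument says little. Counting arguments certify at most about one neuron per input bit, whereas $n$ bits support $\binom nm$ skills. This leaves open whether the MLP even has the exponent $\alpha$.

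We show that it does, although the cost of a skill is not constant. Our contributions are the following.

1. *Dimension of a neuron.* We determine, up to a constant in the exponent, how many dimensions of the space of sparse parities one weight vector can reach (Section 3). The answer does not depend on the number of input bits.
2. *Scaling law.* We prove the parameter scaling exponent $-\alpha$ for the optimal two-layer MLP, uniformly over the sparse bits of the skills (Section 4).
3. *Sharing neurons.* We give an exact construction in which the number of neurons per skill tends to zero, already for 2-bit and 3-bit parities. It changes the exponent once $m$ is of order $\log N$ (Section 5).
4. *Depth.* For fixed $m$, all $m$-bit parities of $n$ bits require $n^{m-o(1)}$ neurons in a two-layer network with polynomial weights, while $n+m$ neurons suffice with three layers (Section 5.3).

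## 2 Setup

Appendix A lists the notation. The letters $c,C$ denote positive absolute constants unless subscripts indicate otherwise.

**Multitask sparse parity problem.** The skill bits $x$ are uniform on $\{\pm1\}^n$. For $U\subseteq[n]$, let $\chi_U(x)=\prod_{l\in U}x_l$. The $n_s$ skills have distinct supports $U_1,\dots,U_{n_s}$ of size $m$, which may overlap. Skill $k$ has target $\chi_{U_k}$ and frequency $\mathcal P_s(k)\propto k^{-(\alpha+1)}$, where $\alpha>0$. The **complete family** consists of all $m$-subsets of $[n]$, listed in increasing order of their largest element.

**Two-layer MLP.** The control bits are one-hot, so they act only through the biases:

$$
f_k(x)=v_0+\sum_{j=1}^N v_j\,\sigma(w_j\cdot x+b_{jk}). \tag{1}
$$

Our bounds on capacity allow any 1-Lipschitz $\sigma$, and our constructions use ReLU. The **weight scale** of the network is $\sum_j|v_j|\,\|w_j\|_2$. Biases are unrestricted. As in [3], $N$ counts hidden neurons.

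**MSE loss.** With $\|g\|^2=\mathbf E_x|g(x)|^2$, the skill loss and total loss are

$$
\mathcal L_k=\tfrac12\|f_k-\chi_{U_k}\|^2,\qquad \mathcal L=\sum_k\mathcal P_s(k)\mathcal L_k .
$$

The network **holds** skill $k$ if $\mathcal L_k\le1/8$. We write $\mathcal L^*(N,B)$ for the infimum of $\mathcal L$ over ReLU networks of width $N$ and weight scale at most $B$.

**Skill space.** Let $P$ be the orthogonal projection onto the span of $\{\chi_U:|U|\le m\}$. Every skill lies in this space.

## 3 Dimension of a neuron

A neuron keeps its weight vector across skills. We bound what it can contribute even if its entire activation function is chosen anew for each skill.

Let $d(m,\epsilon)$ be the least $d$ with the following property. For every $n$ and every unit vector $w\in\mathbb R^n$, there is a linear space $V$ of functions on $\{\pm1\}^n$ with $\dim V\le d$ and

$$
\operatorname{dist}\big(P[\phi(w\cdot x)],V\big)\le\epsilon\qquad\text{for every 1-Lipschitz }\phi:\mathbb R\to\mathbb R. \tag{2}
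$$

Discretizing $\phi$ gives $d(m,\epsilon)\le\epsilon^{-O(1)}$. This cannot determine a scaling exponent, because the errors of the neurons add up and we need $\epsilon$ of order $1/B$. The true growth is much slower.

**Theorem 1 (Dimension of a neuron).** *For $m\ge1$ and $\Lambda\ge\max(m,16)$,*

$$
e^{c\sqrt{m\Lambda}}\le d(m,e^{-\Lambda})\le e^{C\sqrt{m\Lambda}} .
$$

**Proof** See Appendix C. ∎

For the upper bound, we expand $\phi$ in waves $e^{i\xi u\cdot x}$. A wave reaches the skill space only if its phase vector $\xi u$ is short modulo $\pi$. Phase vectors add when frequencies add, and there are few frequencies, so the short phase vectors have small sumsets. After a few coordinates are removed, they lie in a few subspaces of low dimension, on which a Taylor expansion finishes the proof.

## 4 Scaling laws

Theorem 1 places the skill-space projections of all the functions $f_k$ near one subspace. The skills are orthonormal, so few of them can be close to it.

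**Theorem 2 (Capacity).** *Let $B\ge1$. For any supports, a network (1) with weight scale at most $B$ holds at most*

$$
K^*=\Big\lceil N\exp\Big(C\sqrt{m(m+\log B)}\Big)\Big\rceil
$$

*skills. This remains true if the 1-Lipschitz activations and the output weights depend on the skill, provided the weight scale is at most $B$ for each skill.*

**Theorem 3 (Parameter scaling law).** *If $N\ge2m$, $B\ge N^2$ and $n_s\ge2K^*$, then for any supports*

$$
c_\alpha (K^*)^{-\alpha}\le\mathcal L^*(N,B)\le C_\alpha (N/m)^{-\alpha}.
$$

*In particular, suppose that $N\to\infty$ with $B\ge N^2$, $m\log B=o(\log^2N)$, and $n_s\ge N^{1+\eta}$ for a fixed $\eta>0$. Then*

$$
\boxed{\mathcal L^*(N,B)=N^{-\alpha+o(1)}.}
$$

**Proof** See Appendix D for both theorems. ∎

For polynomial weights, the condition reads $m=o(\log N)$. For fixed $m$, it allows weights as large as $N^{o(\log N)}$. The lower bound holds for every optimizer, training time and dataset. Table 1 compares it with the constructions of the next section.

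**Table 1: Skills and loss with $N$ hidden neurons.** All rows have polynomial weights and a sufficiently large number of skills.

| Layers | Supports | Order $m$ | Skills held | Optimal loss | Statement |
|---|---|---|---|---|---|
| 2 | any | $o(\log N)$ | $N^{1+o(1)}$ | $N^{-\alpha+o(1)}$ | Thms. 2, 3 |
| 2 | complete | fixed, $\ge2$ | $\Omega(N\log^{m-1}N)$ | $O((N\log^{m-1}N)^{-\alpha})$ | Thm. 4 |
| 2 | suitable | $\lfloor\frac14\log_2N\rfloor$ | $\ge N^{3/2-o(1)}$ | $\le N^{-3\alpha/2+o(1)}$ | Thm. 5 |
| 3 | complete | fixed | $\Omega(N^m)$ | $O(N^{-m\alpha})$ | Cor. 1 |

## 5 Sharing neurons

One might expect the $o(1)$ in Theorem 3 to come only from the proof. In this section, we show that it cannot be replaced by a constant factor.

### 5.1 Vanishing cost per skill

**Theorem 4 (No fixed $N_c$).** *Fix $m\ge2$. A two-layer ReLU network with*

$$
N=O_m\big(n^m/\log^{m-1}n\big)
$$

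*neurons and weight scale at most $N^2$ computes all $\binom nm$ skills of the complete family exactly. For this family, as $N\to\infty$ and uniformly in $n$,*

$$
\mathcal L^*(N,N^2)=O_{m,\alpha}\big((N\log^{m-1}N)^{-\alpha}\big).
$$

**Proof** See Appendix E. ∎

For $m=3$, a skill thus costs $O(1/\log^2N)$ neurons. The construction treats a block of about $\frac12\log_2n$ bits as an address. Four neurons can output a fixed linear form at one address, which their biases select. We choose $O(n)$ linear forms from which each bit can be recovered in about $\sqrt n$ disjoint ways, and use a different way at each address. The same $O(n)$ neurons can then multiply any input bit by any Boolean function of the block.

### 5.2 Logarithmic order

The same construction shows that $m=o(\log N)$ is the right condition. Let $H_2$ denote binary entropy in bits.

**Theorem 5 (The exponent changes).** *Fix $0<\gamma\le1/4$ and let $m=\lfloor\gamma\log_2N\rfloor$. There are $N^{1+H_2(2\gamma)/2-o(1)}$ distinct parities of order $m$ that one ReLU network of width $N$ and weight scale at most $N^2$ computes exactly. If they are the most frequent skills, then*

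$$
\mathcal L^*(N,N^2)\le N^{-\alpha(1+H_2(2\gamma)/2)+o(1)}.
$$

**Proof** See Appendix E. ∎

### 5.3 A third layer

**Corollary 1 (Depth).** *Fix $m$. A two-layer network with weight scale $n^{O(1)}$ that holds half of the complete family has width at least $n^me^{-O(\sqrt{\log n})}$. A three-layer ReLU network with $n+m$ hidden neurons computes the whole family exactly. With $N$ hidden neurons, three layers attain loss $O_{m,\alpha}(N^{-m\alpha})$.*

**Proof** See Appendix E. ∎

The exponent measured in neurons therefore depends on the architecture as well as on the skill frequencies.

### 5.4 Limitations

**Lower-order factor.** For the complete family with fixed $m\ge2$ and polynomial weights, we place the number of skills per neuron between $\Omega(\log^{m-1}N)$ and $e^{O(\sqrt{\log N})}$. We do not close this gap. Theorem 1 shows that a better estimate of $d(m,\epsilon)$ cannot close it either.

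**Weights.** Theorem 2 needs a bound on the weight scale. For disjoint supports, a standard count removes this assumption (Appendix B.2). For overlapping supports, we do not know whether it can be removed.

**Training.** Our constructions are asymptotic statements about representation. We do not claim that gradient descent finds them, and they do not conflict with the five-skill experiment of [3].

## 6 Discussion and conclusion

The multilinear model predicts the correct parameter exponent for the optimal two-layer MLP, but the MLP does not need private neurons for its skills. What limits it is that a fixed weight vector reaches only a subpolynomial number of directions in the skill space at polynomial accuracy. The exponent can improve when the skills have logarithmic order, or when an extra layer selects the relevant bits.

Our upper bound ignores the components of degree above $m$, which an accurate network must also cancel. Using this requirement may determine the lower-order factor. It also remains open whether trained networks share neurons in this way when skills greatly outnumber input bits.

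## 7 Related works

The closest works are Michaud et al. [2] and Nam et al. [3], where the capacity per skill is an assumption. Huang et al. [4] find the optimal allocation of width among regression tasks for a linear encoder, whose rank is at most its width. Williams et al. [5] study networks that switch tasks through their biases alone. Work on computation in superposition [6, 7] obtains more outputs than neurons from sparsely active inputs. Our skill bits are dense, and our constructions are exact.

For $m=1$, the problem is the selection function. Following Koiran [8], Li et al. [9] prove an $\Omega(n/\log n)$ bound for it against two-layer sigmoid networks with unrestricted weights. Such arguments count patterns indexed by $x$, so they do not give more than order $n$. With all $2^n$ parities as skills, the problem is related to inner product modulo two. There, lower bounds exponential in $n$ are known for bounded weights [10] and, for exact representation, for unrestricted weights [11]. Amano [12] gives depth-two threshold circuits of size $O(1.682^n)$, an earlier instance of sharing among dense parities. We know of no earlier nearly linear lower bound in the number of arbitrary sparse parities, or of a sublinear construction for fixed $m$.

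Several of our tools are borrowed. Passing from approximate dimension to a lower bound for orthogonal targets is standard [13, 14]. Sumsets of large Fourier coefficients come from Littlewood–Offord theory [15, 16], and we use the weak polynomial Freiman–Ruzsa theorem [17, 18]. Lemma 1 is in the spirit of the container method [19] and of the codeword counting bound in [20]. Disjoint recovery sets come from batch and private information retrieval codes [21, 22], and using redundancy to share a circuit goes back to Uhlig [23].

## A Glossary

| Symbol | Meaning |
|---|---|
| $n,\ n_s,\ m$ | Number of skill bits, number of skills, order of each parity |
| $N,\ B$ | Number of hidden neurons, bound on the weight scale |
| $\chi_U$ | Parity of the bits in $U$ |
| $P$ | Projection onto parities of order at most $m$ |
| $\Lambda$ | Logarithm of the inverse accuracy |
| $d(m,\epsilon)$ | Dimension of a neuron, Eq. (2) |

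## B Background

### B.1 Sets with small doubling

We use one deep external result.

**Weak polynomial Freiman–Ruzsa theorem** ([17, Theorem 1.3]). *If $\mathcal A\subset\mathbb Z^D$ is finite and $|\mathcal A+\mathcal A|\le\Delta|\mathcal A|$, then some $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\ge\Delta^{-C}|\mathcal A|$ has affine dimension at most $C\log\Delta$.*

The statement also holds for finite subsets of a real vector space. Such a set generates a group isomorphic to some $\mathbb Z^D$. The isomorphism from $\mathbb Z^D$ extends to a linear map on $\mathbb R^D$, which cannot increase dimension.

Now apply Ruzsa's covering argument. Choose a maximal $X\subseteq\mathcal A$ for which the sets $a+\mathcal A'$, $a\in X$, are disjoint. Then $|X|\le\Delta^{C+1}$ and $\mathcal A\subseteq X+(\mathcal A'-\mathcal A')$. Hence

$$
\mathcal A\text{ is covered by at most }\Delta^{C+1}\text{ affine subspaces of dimension at most }C\log\Delta. \tag{3}
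$$

### B.2 Disjoint supports

For comparison, we record what the counting method of [8, 9] gives here.

**Proposition 1.** *If the supports are disjoint, a ReLU network (1) with arbitrary weights holds $O(N\log 2N)$ skills.*

**Proof** Suppose it holds $K$ skills. Their targets are independent uniform bits, and $\mathbf 1[f_k>0]$ predicts the corresponding target with error probability at most $1/4$. By Fano's inequality, the vector of these $K$ predictions has entropy at least $K(1-H_2(1/4))$ bits.

This vector is a function of $(w_j\cdot x)_j\in\mathbb R^N$. The biases cut $\mathbb R^N$ into at most $(K+1)^N$ boxes. On each box the $K$ outputs are affine, so they give at most $\sum_{i\le N}\binom Ki\le(K+1)^N$ prediction vectors. Thus $K(1-H_2(1/4))\le2N\log_2(K+1)$. ∎

For $m\ge3$, the full gain of Theorem 4 therefore requires overlapping supports.

## C Derivation of the dimension of a neuron

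We first prove the upper bound for waves, using complex-valued functions.

**Proposition 2.** *Let $\Lambda\ge\max(m,16)$ and $u\in\mathbb R^n$. There is a space of dimension at most $e^{C\sqrt{m\Lambda}}$ whose distance from $Pe^{i\xi u\cdot x}$ is at most $e^{-\Lambda}$ for every integer $\xi$ with $|\xi|\le e^\Lambda$.*

The proof occupies Appendices C.1–C.4, where all implied constants are absolute. Set

$$
R=\sqrt{m\Lambda},\qquad h=\big\lceil\sqrt{\Lambda/m}\,\big\rceil,\qquad Q=2^h,\qquad\delta=\frac1{2Q}.
$$

We will use the elementary bounds

$$
\frac\Lambda Q\le\frac\Lambda h\le R,\qquad mh\le2R,\qquad\frac\Lambda m\le Q^2,\qquad\log\Lambda\le 2R,\qquad2Qe^\Lambda+1\le e^{3\Lambda}. \tag{4}
$$

### C.1 Discarding long phase vectors

For any integer $\xi$, let $\theta(\xi)\in(-\pi/2,\pi/2]^n$ be the reduction of $\xi u$ modulo $\pi$. Since $e^{i\pi x_l}=-1$ for $x_l=\pm1$, we have $e^{i\xi u\cdot x}=\pm e^{i\theta(\xi)\cdot x}$, with a sign independent of $x$.

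Expanding $e^{i\theta\cdot x}=\prod_l(\cos\theta_l+ix_l\sin\theta_l)$ gives

$$
\|Pe^{i\theta\cdot x}\|^2=\sum_{|U|\le m}\prod_{l\in U}\sin^2\theta_l\prod_{l\notin U}\cos^2\theta_l\le2^m\prod_l\Big(1-\tfrac12\sin^2\theta_l\Big)\le2^me^{-\|\theta\|_2^2/5},
$$

where we used $|\sin\theta_l|\ge2|\theta_l|/\pi$. The right side is at most $e^{-2\Lambda}$ when $\|\theta\|_2^2>15\Lambda$, and such a wave is approximated by zero. It remains to treat

$$
\Xi=\{\xi\in\mathbb Z:|\xi|\le e^\Lambda,\ \|\theta(\xi)\|_2^2\le15\Lambda\}.
$$

### C.2 Locating the large coordinates

For $J\subseteq[n]$, let $\Xi_J=\{\xi\in\Xi:|\theta_l(\xi)|\le\delta\text{ for all }l\notin J\}$.

**Lemma 1.** *The set $\Xi$ is covered by $e^{O(R)}$ sets $\Xi_J$ with $|J|\le480\Lambda Q^{16}$.*

**Proof** Fix a nonempty $\Xi'\subseteq\Xi$. Draw $\xi_1,\dots,\xi_Q$ independently and uniformly from $\Xi'$, and let $\zeta$ be their sum. Put $\tau=\delta/(2Q)$, and say that $\xi$ *marks* coordinate $l$ if $|\theta_l(\xi)|>\tau$. Each $\xi\in\Xi$ marks at most $15\Lambda/\tau^2=240\Lambda Q^4$ coordinates. If $p_l$ is the probability that $\xi_1$ marks $l$, it follows that $\sum_lp_l\le240\Lambda Q^4$.

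Define the random set $\mathbf J=J_0\cup J_1\cup J_2$, where

- $J_0=\{l:p_l>Q^{-12}\}$, which is deterministic;
- $J_1$ is the set of coordinates marked by at least two of the $Q$ draws;
- $J_2=\{l:|\theta_l(\zeta)|>\delta/2\}$.

The quantity $|\theta_l(\xi)|$ is the distance from $\xi u_l$ to $\pi\mathbb Z$, so it satisfies the triangle inequality in $\xi$. Since $Q\tau=\delta/2$, every coordinate of $J_2$ is marked by some draw. Therefore

$$
|\mathbf J|\le240\Lambda Q^{16}+240\Lambda Q^5\le480\Lambda Q^{16}.
$$

If $|\theta_l(\xi_i)|>\delta$ and $l\notin J_1$, then no other draw marks $l$. In that case $|\theta_l(\zeta)|>\delta-(Q-1)\tau>\delta/2$, so $l\in J_2$. Thus all $Q$ draws lie in $\Xi_{\mathbf J}$.

We next bound the entropy $H(\mathbf J)$, in nats. The set $\mathbf J$ is determined by $\zeta$ and $J_1\setminus J_0$, and $H(\zeta)\le3\Lambda$ by (4). An event of probability $y$ has entropy at most $y\log(e/y)\le4y^{3/4}$, and $\Pr[l\in J_1]\le Q^2p_l^2$. Hence

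$$
H(\mathbf J)\le3\Lambda+4Q^{3/2}\sum_{l\notin J_0}p_l^{3/2}\le3\Lambda+4Q^{3/2}Q^{-6}\cdot240\Lambda Q^4\le963\Lambda .
$$

Given $\mathbf J=J$, the draws lie in $(\Xi'\cap\Xi_J)^Q$. Taking the maximum over the possible values of $\mathbf J$, we obtain

$$
Q\log|\Xi'|=H(\xi_1,\dots,\xi_Q)\le963\Lambda+Q\max_J\log|\Xi'\cap\Xi_J| .
$$

Some $\Xi_J$ therefore contains at least a fraction $e^{-963\Lambda/Q}\ge e^{-963R}$ of $\Xi'$. Apply this repeatedly to the part of $\Xi$ not yet covered. Since $|\Xi|\le e^{3\Lambda}$, the process ends after $O(\Lambda e^{963R})=e^{O(R)}$ steps. ∎

### C.3 Linear structure of the small coordinates

**Lemma 2.** *For every $J$, the set $\mathcal A=\{\theta(\xi)|_{J^c}:\xi\in\Xi_J\}$ is covered by $e^{O(R)}$ affine subspaces of dimension $O(R)$.*

**Proof** Let $\mathcal A_0=\mathcal A$ and $\mathcal A_{i+1}=\mathcal A_i+\mathcal A_i$, with addition in $\mathbb R^{J^c}$. These sets are nested because $0\in\mathcal A$.

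An element of $\mathcal A_h$ is a sum of $Q$ elements of $\mathcal A$, so its entries have magnitude at most $Q\delta=1/2$. It is also congruent modulo $\pi$ to $\zeta u|_{J^c}$ for some integer $|\zeta|\le Qe^\Lambda$. It must therefore equal $\theta(\zeta)|_{J^c}$, which gives $|\mathcal A_h|\le e^{3\Lambda}$.

Consequently, some $i<h$ satisfies

$$
|\mathcal A_i+\mathcal A_i|\le e^{3\Lambda/h}|\mathcal A_i|\le e^{3R}|\mathcal A_i| .
$$

Apply (3) to $\mathcal A_i\supseteq\mathcal A$. ∎

### C.4 Taylor expansion

Fix a set $J$ from Lemma 1 and an affine subspace $W$ from Lemma 2. Consider $\xi\in\Xi_J$ such that $\vartheta=\theta(\xi)|_{J^c}$ lies in $W$. We can factor

$$
e^{i\theta(\xi)\cdot x}=G(x_J)\prod_{l\notin J}(1+ix_l\tan\vartheta_l),\qquad |G|\le1 .
$$

Let $F(\vartheta)=P\prod_{l\notin J}(1+ix_l\tan\vartheta_l)$. The two factors involve disjoint variables, so

$$
Pe^{i\theta(\xi)\cdot x}=P\big[(PG)\,F(\vartheta)\big]. \tag{5}
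$$

We use the inequality $\sum_{a\le m}y^a/a!\le(ey/m)^m$, valid for $y\ge m$. With $y=480\Lambda Q^{16}$, it shows that the functions of $x_J$ of degree at most $m$ form a space $V_J$ with

$$
\dim V_J\le(480eQ^{18})^m=e^{O(mh)}=e^{O(R)} .
$$

This space contains $PG$.

For complex $z$ with $|z|\le1/\delta$, we have $|z\vartheta_l|\le1$. Hence $z\mapsto F(z\vartheta)$ is analytic near this disk. Also $|\tan(z\vartheta_l)|\le\tan|z\vartheta_l|\le2|\vartheta_l|/\delta$, so $\sum_l|\tan(z\vartheta_l)|^2\le240\Lambda Q^2$. It follows that

$$
\|F(z\vartheta)\|^2\le\sum_{a\le m}\frac{(240\Lambda Q^2)^a}{a!}\le(240eQ^4)^m\le Q^{14m}.
$$

Let $\widetilde F$ consist of the terms of degree less than $t_0=7m+\lceil2\Lambda/h\rceil$ in the Taylor series of $F$ at the origin. Cauchy's estimate in the variable $z$ gives

$$
\|F(\vartheta)-\widetilde F(\vartheta)\|\le Q^{7m}\sum_{t\ge t_0}\delta^t\le Q^{7m-t_0}\le4^{-\Lambda}.
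$$

Norms multiply for functions of disjoint variables, and $\|PG\|\le1$. Replacing $F$ by $\widetilde F$ in (5) therefore costs at most $e^{-\Lambda}$.

On $W$, the map $\widetilde F$ is a vector-valued polynomial of degree less than $t_0=O(R)$ in $\dim W=O(R)$ variables. Its values span a space $V_W$ of dimension at most $2^{t_0+\dim W}=e^{O(R)}$. The approximant lies in the span of $\{P[gg']:g\in V_J,\ g'\in V_W\}$, which has dimension $e^{O(R)}$. Summing these spaces over the $e^{O(R)}$ pairs $(J,W)$ proves Proposition 2. ∎

### C.5 From waves to Lipschitz activations

**Proof of the upper bound in Theorem 1** Let $\epsilon=e^{-\Lambda}$ and $T=4/\epsilon$. Let $\operatorname{tri}$ be the triangle wave of period $4T$ that equals the identity on $[-T,T]$. For a 1-Lipschitz $\phi$, the function $\psi=\phi\circ\operatorname{tri}$ is periodic and 1-Lipschitz, and

$$
|\phi(t)-\psi(t)|\le2(|t|-T)_+\le\frac{t^2}{2T}.
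$$

Since $\mathbf E(w\cdot x)^4\le3$ for a unit vector $w$, we get $\|\phi(w\cdot x)-\psi(w\cdot x)\|\le\epsilon/4$.

Write $\psi(t)=\sum_{\xi\in\mathbb Z}c_\xi e^{i\xi\omega t}$ with $\omega=\pi\epsilon/8$. Parseval's identity for $\psi'$ gives $\sum_\xi\omega^2\xi^2|c_\xi|^2\le1$. With $M=\lceil256\epsilon^{-4}\rceil\le e^{5\Lambda}$, the Cauchy–Schwarz inequality yields

$$
\sum_{\xi\ne0}|c_\xi|\le\frac5\epsilon,\qquad\sum_{|\xi|>M}|c_\xi|\le\frac1\omega\sqrt{\frac2M}\le\frac\epsilon4 .
$$

Apply Proposition 2 to $u=\omega w$ with $5\Lambda$ in place of $\Lambda$, and add the constant functions. The resulting space does not depend on $\phi$. Its distance from $P[\phi(w\cdot x)]$ is at most $\epsilon/4+\epsilon/4+5\epsilon^4\le\epsilon$. Taking real and imaginary parts gives a real space of at most twice the dimension. ∎

### C.6 A matching example

**Proof of the lower bound in Theorem 1** Let

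$$
s=\min(m,\lfloor\Lambda/16\rfloor),\qquad r=\big\lfloor\sqrt{\Lambda/(4s)}\big\rfloor\ge2 .
$$

Take $s$ groups of $2^r$ bits $x_{g,\nu}$, indexed by $g\in[s]$ and $\nu\in\{\pm1\}^r$. Define $Z_{g,a}=\sum_\nu\nu_ax_{g,\nu}$ for $a\in[r]$. These $rs$ integers lie in $[-2^r,2^r]$. Use them as the digits of one integer $w_0\cdot x$ in balanced base $\beta=2^{r+1}+1\le4^r$. Then $w_0\cdot x$ determines every $Z_{g,a}$, and $\|w_0\|_2\le\max_x|w_0\cdot x|\le\beta^{rs}$. Put $w=w_0/\|w_0\|_2$.

For each tuple $O=(O_1,\dots,O_s)$ of odd-sized subsets of $[r]$, let

$$
\Psi_O=\prod_{g\le s}\prod_{a\in O_g}Z_{g,a}.
$$

This is a function of the integer $w_0\cdot x$, bounded by $\beta^{rs}$. By linear interpolation, it is a function of $w\cdot x$ with Lipschitz constant at most $2\beta^{2rs}\le2\cdot2^\Lambda$. If $V$ satisfies (2) with $\epsilon=e^{-\Lambda}$, then

$$
\operatorname{dist}(P\Psi_O,V)\le2(2/e)^\Lambda\le1/2 .
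$$

Let $\kappa_j$ be the $j$th cumulant of a uniform sign. For even $j\ge2$ it is a tangent number up to sign, and hence a nonzero integer. For nonempty $O'\subseteq[r]$, the joint cumulant of $(Z_{g,a})_{a\in O'}$ is $\kappa_{|O'|}\sum_\nu\prod_{a\in O'}\nu_a=0$. In the moment–cumulant formula for the next expectation, only the partition with one block survives:

$$
\mathbf E\Big[x_{g,\nu}\prod_{a\in O_g}Z_{g,a}\Big]=\kappa_{|O_g|+1}\prod_{a\in O_g}\nu_a .
$$

Let $\Pi$ project onto the monomials with exactly one bit from each group. Then $\Pi P=\Pi$ and

$$
\Pi\Psi_O=\prod_{g\le s}\Big(\kappa_{|O_g|+1}\sum_\nu x_{g,\nu}\prod_{a\in O_g}\nu_a\Big).
$$

These $2^{(r-1)s}$ functions are orthogonal, have norm at least $1$, and lie within $1/2$ of $\Pi V$. Bessel's inequality gives

$$
\dim V\ge\tfrac34\,2^{(r-1)s}\ge2^{(r-1)s/2}.
$$

Finally, $s\ge m/32$ and $r-1\ge\frac13\sqrt{\Lambda/(4s)}$, so $(r-1)s\ge c\sqrt{m\Lambda}$. ∎

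## D Derivation of the scaling law

### D.1 Capacity

**Proof of Theorem 2** Set $\Lambda=16+m+\log B$. For each $w_j\ne0$, let $V_j$ be the space that Theorem 1 gives for the direction $w_j/\|w_j\|_2$. Let $V$ be the sum of these spaces and the constants.

For every bias $b$, the map $t\mapsto\sigma(\|w_j\|_2t+b)/\|w_j\|_2$ is 1-Lipschitz. Thus, for every skill $k$,

$$
\operatorname{dist}(Pf_k,V)\le e^{-\Lambda}\sum_j|v_j|\,\|w_j\|_2\le1/4 .
$$

This step also allows $\sigma$ and $v_j$ to depend on $k$.

If the network holds skill $k$, then $\|\chi_{U_k}-Pf_k\|\le\|\chi_{U_k}-f_k\|\le1/2$. So $\chi_{U_k}$ is within $3/4$ of $V$, and its projection onto $V$ has squared norm at least $7/16$. The skills are orthonormal, so these squared norms sum to at most $\dim V$. The number of skills held is at most $\frac{16}7(1+Ne^{C\sqrt{m\Lambda}})$, which is the claimed bound after enlarging $C$. ∎

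### D.2 Optimal loss

**Proof of Theorem 3** Among the first $2K^*$ skills, at least $K^*$ are not held. Each has loss above $1/8$ and frequency at least $(2K^*)^{-(\alpha+1)}/\sum_{j\ge1}j^{-(\alpha+1)}$. This gives the lower bound.

For the upper bound, let $t=\sum_{l\in U}(1-x_l)/2\in\{0,\dots,m\}$. With $\sigma=\mathrm{ReLU}$,

$$
\chi_U(x)=(-1)^t=1-2\sigma(t)+4\sum_{a=1}^{m-1}(-1)^{a+1}\sigma(t-a). \tag{6}
$$

Set $v_0=1$ and give $m$ such neurons to each of the first $K=\lfloor N/m\rfloor$ skills. Large negative biases silence them on all other skills. The weight scale is at most $2\sqrt mN\le N^2$. Each remaining skill has output $1$ and loss $1$, and

$$
\sum_{k>K}\mathcal P_s(k)\le K^{-\alpha}/\alpha . \tag{7}
$$

For the last assertion, $B\ge N^2$ and $m\log B=o(\log^2N)$ imply $m=o(\log N)$. Both $K^*$ and $N/m$ are then $N^{1+o(1)}$. ∎

## E Derivation of the shared-neuron networks

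### E.1 The module

**Lemma 3.** *Let $q$ be prime, and let $X,Y\subseteq[n]$ satisfy $2^{|X|}\le q$ and $|Y|\le q^2$. There are $8q^2$ ReLU neurons, with fixed output weights $\pm1$ and fixed input weights of norm at most $2q^2$, with the following property. For every $l\in Y$ and every $g:\{\pm1\}^X\to\{\pm1\}$, some choice of biases makes their total output $g(x_X)\,x_l$. Another choice makes it zero.*

**Proof** Let $a(x)\in\{0,\dots,q-1\}$ be the integer with binary digits $(1+x_i)/2$, $i\in X$. It is an affine function of $x$ whose linear part has norm at most $q/2$. We regard $g$ as a function of $a$, setting it to $1$ at unused addresses.

Let $z$ be a sum of at most $q$ distinct input bits, so that $|z|\le q$. For every integer $t$,

$$
\Gamma_t:=\sigma\big(2q(a-t)+q+z\big)-\sigma\big(2q(a-t)+q\big)=z\,\mathbf 1[a\ge t].
$$

Indeed, both arguments are nonnegative when $a\ge t$, and both are nonpositive when $a\le t-1$. We call $\Gamma_t-\Gamma_{t'}$ the *cell* of $z$. It has four neurons with input weights of norm at most $q^2+\sqrt q\le2q^2$, and $t,t'$ appear only in the biases. Choosing the pair of thresholds to be $(t,t+1)$, $(t+1,t)$ or $(t,t)$ makes the cell output $z\mathbf 1[a=t]$, $-z\mathbf 1[a=t]$ or $0$.

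Place the bits of $Y$ at distinct points of $\mathbb F_q^2$. Let $y_p$ be the bit at $p$, or $0$ if there is none. Create one cell for each of the $q^2$ forms $y_p$, and one for each of the $q^2$ sums $\sum_{p\in\ell}y_p$ along nonvertical lines $\ell$. This uses $8q^2$ neurons.

Suppose that $x_l$ sits at $p_0$. For $t\in\{0,\dots,q-1\}$, let $\ell_t$ be the line of slope $t$ through $p_0$. Activate the cell of $\ell_t$ at address $t$ with sign $g(t)$. Activate the cell of each $p\in\ell_t\setminus\{p_0\}$ at address $t$ with sign $-g(t)$. The lines meet only at $p_0$, so no cell is assigned twice. Set all other cells to zero. The total output is

$$
\sum_tg(t)\,\mathbf 1[a=t]\Big(\sum_{p\in\ell_t}y_p-\sum_{p\in\ell_t\setminus\{p_0\}}y_p\Big)=g(a)\,x_l .
$$

This identity holds pointwise, so $X$ and $Y$ may intersect. Setting every cell to zero gives the zero output. ∎

A network of width at most $N$ made of such modules has weight scale at most $2q^2N\le N^2$.

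### E.2 Fixed order

**Proof of Theorem 4** Assume that $n$ is large, and choose a prime $q\in[\sqrt n,2\sqrt n]$. Let $s=\lfloor(\log_2q)/(m-1)\rfloor$, and split $[n]$ into $\lceil n/s\rceil$ groups of size at most $s$. For each $(m-1)$-tuple of groups, build a module with $X$ equal to their union and $Y=[n]$. The width is at most

$$
32n\lceil n/s\rceil^{m-1}=O_m(n^m/\log^{m-1}n).
$$

Given a support $U$, choose $l\in U$ and a module with $U\setminus\{l\}\subseteq X$. Set that module to compute $\chi_{U\setminus\{l\}}x_l=\chi_U$, and set the others to zero. Only the biases depend on $U$.

For the loss bound, apply the construction to the first $n'=\min\big(n,\lfloor c_m(N\log^{m-1}N)^{1/m}\rfloor\big)$ bits. For small enough $c_m$, it uses at most $N$ neurons. It computes the first $\binom{n'}m$ skills exactly, and we let it output zero on the rest. If $n'=n$, the loss is zero. Otherwise the bound follows from (7). ∎

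### E.3 Logarithmic order

**Proof of Theorem 5** Choose a prime $q\in[\sqrt{N/32},\sqrt{N/8}]$. Build one module on disjoint sets with $|X|=\lfloor\log_2q\rfloor=\frac12\log_2N-O(1)$ and $|Y|=q^2$. It computes every parity with $m-1$ bits in $X$ and one bit in $Y$. By Stirling's formula, their number is

$$
q^2\binom{|X|}{m-1}=N^{1+H_2(2\gamma)/2-o(1)}.
$$

The loss bound follows from (7). ∎

### E.4 Three layers

**Proof of Corollary 1** The two-layer bound is Theorem 2 with $\log B=O(\log n)$.

For three layers, let the first hidden layer consist of the $n$ neurons

$$
h_l=\sigma\Big(\frac{1-x_l}2-\mathbf 1[l\notin U_k]\Big),
$$

where the indicator is a linear function of the control bits. Then $\sum_lh_l=\sum_{l\in U_k}(1-x_l)/2$. A second hidden layer of $m$ neurons computes $\chi_{U_k}$ by (6).

With $N$ neurons, apply this to the first $\min(n,N-m)$ bits and silence the first layer on the remaining skills. Those skills have loss $1$, and (7) gives the bound $O_{m,\alpha}(N^{-m\alpha})$. ∎
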